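# How Deep Must Feature-Based Surrogates Be? A Characterization for Separable Convex Problems with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature-based surrogate is a decision tree that inspects an instance of an optimization problem and returns a meta-solution, i.e., a set of solutions with prescribed features. Such surrogates perform well in experiments, but it is unclear for which problems a shallow tree exists. We answer this question for separable convex costs with quadratic growth, linear equality constraints, and additive solution features that are prescribed up to a tolerance. At fixed accuracy and regularity, the depth needed under the worst scenario distribution is bounded from above and below by powers of the *localization numbers* of the constraint matrix, which are values of semidefinite programs. As a consequence, single-commodity flow problems of this kind on any two-way network with $m$ edges admit surrogates of depth polylogarithmic in $m$, whereas trees that return concrete solutions can need linear depth. For well-conditioned costs and small accuracies $\varepsilon\ge1/\log m$, the worst-case depth on networks is $(\log m)^{\Theta(\log(1/\varepsilon))}$. Polylogarithmic depth also suffices for integer routing with a fixed number of districts, provided that the nominal flow uses a constant share of the network.

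## 1 Introduction

### 1.1 Motivation

People who carry out an optimized plan want to know how it depends on the circumstances. Goerigk, Hartisch, Merten and Sharma (2024) propose to tell them by means of a decision tree. The tree asks a few threshold questions about the instance and then prescribes only some features of the solution, such as the budget of each department. The user chooses the best solution with these features.

This proposal is only useful if few questions suffice. Its authors therefore ask how much solution quality is lost by insisting on a small tree, and they measure this *cost of interpretability* on generated scenarios. Experiments cannot show whether a good outcome is due to the problem or to convenient data. They also cannot show what happens when the problem grows.

There is reason for doubt. A shallow tree sees almost none of the cost parameters. The unseen parameters may be correlated in any way, and the constraints may carry their effect across the whole instance. In a network, for example, the flow through one district depends on the costs in all others.

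We show that, for a broad class of convex problems, one property of the constraint matrix decides whether shallow trees exist for all data. It measures how much cancellation occurs when a vector is projected onto the feasible directions. Every network has little cancellation in this sense, whatever its shape.

### 1.2 Related Literature

**Interpretable optimization approaches.** Goerigk and Hartisch (2023) introduced trees with concrete solutions in their leaves, and Goerigk et al. (2024) replaced these by meta-solutions. Later work treats perturbed observations and sparse linear rules (Goerigk, Hartisch and Merten, 2024, 2026). Trees have also been trained to predict solution strategies (Bertsimas and Stellato, 2021). These works concentrate on computing a rule of given size from data. Bressan et al. (2024) study when a binary concept can be approximated by shallow trees under every distribution. We ask the corresponding question for optimization problems and answer it in terms of their constraints.

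**Local computation.** Parnas and Ron (2007) turn algorithms with few local rounds into algorithms with few queries. Rebeschini and Tatikonda (2015) study how perturbations decay in network optimization. Andoni et al. (2019) and Peng et al. (2021) estimate effective resistances with few queries on well-connected graphs, and Karntikoon et al. (2024) probe few edges to estimate distances under random edge weights. In our setting the graph is known in advance, and we need neither expansion nor any assumption on the distribution of the costs.

**Other related research.** Our proofs use several earlier ideas. Stahlke (2014) showed that the spectral norm of the entrywise absolute value of a matrix controls the cost of Monte Carlo estimates of matrix products. We use an approximate version of this norm inside a nonlinear iteration, with nested sampling as in Kearns et al. (2002), and we prove a converse. Schild et al. (2018) bounded the same norm for electrical flows, and Gurel-Gurevich et al. (2026) sharpened their bound. Our lower bounds hide information in weakly correlated Gaussian vectors, as in Aaronson and Ambainis (2018), and use the lazy sampling argument of Gavinsky et al. (2018).

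### 1.3 Contribution and Structure

We consider linear equality constraints, separable convex costs with quadratic growth, and additive solution features. The scenario distribution is arbitrary, and the tree may depend on it. For fixed regularity constants and a fixed number of solution features, we obtain the following results.

(i) A family of constraint matrices admits surrogates of bounded depth at every fixed accuracy if and only if its localization numbers are bounded. The same holds with "polylogarithmic" in place of "bounded" (Theorem 2).

(ii) Polylogarithmic depth suffices for a single commodity on every uncapacitated two-way network. For well-conditioned costs and small $\varepsilon\ge1/\log m$, the worst-case depth is $(\log m)^{\Theta(\log(1/\varepsilon))}$ (Theorem 3).

(iii) Polylogarithmic depth also suffices for integer routing if the total length of the network is within a constant factor of the nominal routing cost (Theorem 4).

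Section 2 defines the setting and computes localization numbers for several problem types. Section 3 constructs the surrogates. Section 4 discusses the meaning and the limits of the results, and Section 5 concludes. The lower bounds are proved in the appendices.

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and the spectral norm. The matrix $\operatorname{abs}(M)$ has entries $|M_{ij}|$, and $\langle M,N\rangle=\sum_{ij}M_{ij}N_{ij}$. A differentiable function has *curvature* in an interval if all difference quotients of its derivative lie in that interval.

## 2 A Framework for Measuring the Depth of Surrogates

### 2.1 The Framework

A scenario is a vector $\phi\in[-1,1]^n$ of instance features. It defines the problem
$$\operatorname{OPT}(\phi)=\min_{x\in X}c(\phi,x),\qquad c(\phi,x)=\sum_{i\in[n]}c_i(\phi_i,x_i),\qquad X=\{x\in\mathbb R^n:Ax=b\}.$$
There are $F$ solution features $g_f(x)=\sum_i g_{fi}(x_i)$.

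Let $\kappa\ge1$. The problem is *$\kappa$-regular* if $X$ contains a point of norm at most one and there is a vector $a>0$ with $\|a\|\le1$ such that the following hold for all indices and arguments.

- **(R1)** The function $c_i(\phi_i,\cdot)$ is convex and vanishes at zero. Its subgradients at $t$ have absolute value at most $\kappa(a_i+|t|)$, and $c_i(\phi_i,t)\ge t^2/(2\kappa)-\kappa a_i^2$.
- **(R2)** $|c_i(\phi_i,t)-c_i(\phi_i',t)|\le\kappa|\phi_i-\phi_i'|(a_i^2+t^2)$.
- **(R3)** $g_{fi}(0)=0$ and $|g_{fi}(t)-g_{fi}(t')|\le\kappa(a_i+|t|+|t'|)|t-t'|$.

These conditions choose units in which costs and features have order one. In particular,
$$\|x\|^2/(2\kappa)-\kappa\le c(\phi,x)\le\kappa(\|x\|+\|x\|^2/2).\tag{1}$$
A $\kappa$-regular problem is *well-conditioned* if every $c_i(\phi_i,\cdot)$ has curvature in $[1/\kappa,\kappa]$.

For $0<\varepsilon\le1/2$, a vector $z\in\mathbb R^F$ describes the meta-solution
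$$X_\varepsilon(z)=\{x\in X:|g_f(x)-z_f|\le\varepsilon\text{ for all }f\in[F]\}.$$
We consider binary trees with queries "$\phi_i\le\theta$?" and a vector $z$ in each leaf. Such a tree $\phi\mapsto z(\phi)$ is an *$\varepsilon$-surrogate* for a distribution $\mu$ if
$$\mathbb E_{\phi\sim\mu}\Big[\min_{x\in X_\varepsilon(z(\phi))}c(\phi,x)-\operatorname{OPT}(\phi)\Big]\le\varepsilon.$$
The term in brackets is the *loss*. It is infinite for an empty meta-solution. A uniform distribution on training scenarios gives the Laplace criterion of Goerigk et al. (2024). As in their model, a tree is *symmetric* if all nodes on one level ask the same query.

For fixed $\kappa$ and $F$, let $\operatorname{depth}(A,\varepsilon)$ be the least $Q$ such that every $\kappa$-regular problem with matrix $A$ has an $\varepsilon$-surrogate of depth at most $Q$ for every distribution.

Finally, let $\Pi$ be the orthogonal projection onto $\ker A$. For $\delta\ge0$, the *localization number* of $A$ is
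$$\Lambda_\delta(A)=\min\{\|\operatorname{abs}(M)\|:M\text{ symmetric},\ \|M-\Pi\|\le\delta\}.$$
This is a semidefinite program: minimize $t$ over symmetric $M,N$ subject to $|M_{ij}|\le N_{ij}$, $N\preceq tI$ and $-\delta I\preceq M-\Pi\preceq\delta I$.

### 2.2 Scope of the Framework

**Budget allocation.** Suppose that divisible activities share $r$ balance constraints. An orthogonal projection of rank at most $r$ has Frobenius norm at most $\sqrt r$, and so has its entrywise absolute value. Hence $\Lambda_0(A)\le1+\sqrt r$, for any number of activities. By the same argument, adding $r$ side constraints to any matrix increases $\Lambda_\delta$ by at most $\sqrt r$.

**Network flows.** By a *flow matrix* we mean the node–edge incidence matrix of an arbitrarily oriented graph, with each column multiplied by a positive number. The multipliers express nominal edge costs, and the sign of a variable gives the direction of its flow. Here $I-\Pi$ is the transfer impedance matrix of a weighted graph. Schild et al. (2018, Theorem 1.5) prove that $\|\operatorname{abs}(I-\Pi)\|=O(\log^2|V|)$ for every weighted graph with node set $V$. Thus a flow matrix with $m\ge2$ edges satisfies
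$$\Lambda_0(A)=O(\log^2m).\tag{2}$$

**Other domains.** Suppose that $\|\operatorname{abs}(A)\|\le s$ and that all nonzero singular values of $A$ are at least $\sigma$. The choice $M=(I-A^\top A/s^2)^k$ with $k=\lceil(s/\sigma)^2\ln(1/\delta)\rceil$ shows that $\Lambda_\delta(A)\le2^k$. This covers sparse, well-conditioned systems of any size.

Dense constraints can behave differently. Let $A=(U,-I)$, where $U$ is an orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$. One block of $\Pi$ equals $U/2$. If $\|M-\Pi\|\le1/4$, the corresponding block $M'$ satisfies $N/4\le\langle M',U\rangle\le\sqrt N\,\|\operatorname{abs}(M)\|$. Hence $\Lambda_{1/4}(A)\ge\sqrt N/4$.

## 3 Surrogates

### 3.1 Inner Tree Structure

Our tree simulates a projected gradient method without computing any full iterate. Each multiplication by $\Pi$ is replaced by a small random sample.

**Theorem 1.** *Consider a $\kappa$-regular problem and $0<\varepsilon\le1/2$. Set $\alpha=1/\kappa$ if the problem is well-conditioned, and $\alpha=\varepsilon/(100\kappa^4)$ otherwise. Let*
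$$\delta=\frac{\alpha^2\varepsilon}{6000\kappa^3},\qquad K=\Big\lceil\frac4{\alpha^2}\ln\frac{600\kappa^3}{\varepsilon}\Big\rceil.$$
*For every distribution there is a symmetric $\varepsilon$-surrogate of depth at most*
$$\Big(\frac{1+\Lambda_\delta(A)}{\delta}\Big)^{O(K)}\log(2F).$$

*Proof.* We construct a random tree whose expected loss is at most $\varepsilon$ for each fixed $\phi$. Let $x^0$ be the point of minimum norm in $X$, and put $R=4\kappa$ and $\gamma=\alpha^2/2$.

*Step 1: a contraction.* At most $2/\delta$ fixed threshold queries determine a value $\psi_i\in[-1,1]$ with $|\psi_i-\phi_i|\le\delta$. In the well-conditioned case, let $\tilde c_i=c_i(\psi_i,\cdot)$. Otherwise, let
$$\tilde c_i(t)=\min_{t'}\Big\{c_i(\psi_i,t')+\frac{(t-t')^2}{2\alpha}\Big\}+\frac\alpha2t^2.$$
The first term is a Moreau envelope and has curvature in $[0,1/\alpha]$. If $p$ is a subgradient of $c_i(\psi_i,\cdot)$ at $t$, the envelope at $t$ lies between $c_i(\psi_i,t)-\alpha p^2/2$ and $c_i(\psi_i,t)$, and its derivative has absolute value at most $|p|$.

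In both cases, therefore, $\tilde c_i$ has curvature in $[\alpha,2/\alpha]$ and $|\tilde c_i'(0)|\le\kappa a_i$. By (R1) and (R2), the sum $\tilde c(x)=\sum_i\tilde c_i(x_i)$ satisfies
$$|\tilde c(x)-c(\phi,x)|\le\tau(1+\|x\|^2),\qquad\tau=\frac{\varepsilon}{68\kappa^2}.$$
Let $\tilde x$ minimize $\tilde c$ over $X$. Comparing with $x^0$ and using (1) shows that $\tilde x$ and every minimizer of $c(\phi,\cdot)$ have norm at most $R$. Consequently,
$$c(\phi,\tilde x)\le\operatorname{OPT}(\phi)+2\tau(1+R^2)\le\operatorname{OPT}(\phi)+\varepsilon/2.\tag{3}$$

Define $r_i(t)=t-\frac\alpha2\tilde c_i'(t)$. This function depends on the scenario only through $\psi_i$. It is $(1-\gamma)$-Lipschitz, and $|r_i(t)|\le a_i+|t|$. We apply $r$ to vectors coordinatewise. Since $\Pi\nabla\tilde c(\tilde x)=0$ and $\Pi\tilde x=\tilde x-x^0$, we have
$$\tilde x=x^0+\Pi r(\tilde x).$$

*Step 2: estimating one coordinate.* Let $M$ attain $\Lambda_\delta(A)$, and put $L=1+\Lambda_\delta(A)$. The positive vector $u=\sum_{k\ge0}(\operatorname{abs}(M)/L)^k\mathbf 1$ satisfies $\operatorname{abs}(M)u\le Lu$. Hence the numbers
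$$p_{ij}=\frac{|M_{ij}|u_j}{Lu_i}$$
have row sums at most one.

We define random variables $Y_i^t$ recursively, starting from $Y_i^0=0$. A *sample for $i$* selects $j$ with probability $p_{ij}$, generates a fresh copy of $Y_j^t$, and returns $M_{ij}r_j(Y_j^t)/p_{ij}$. With the remaining probability it returns zero. Let $Y_i^{t+1}$ be $x_i^0$ plus the average of $s=\lceil L^2/\delta^2\rceil$ independent samples for $i$.

Write $\|Y\|_*=(\sum_i\mathbb EY_i^2)^{1/2}$, $e_t=\|Y^t-\tilde x\|_*$ and $\rho=r(Y^t)$. Then $\|\rho-r(\tilde x)\|_*\le(1-\gamma)e_t$ and $\|\rho\|_*\le1+R+e_t$. The bias satisfies
$$\|\mathbb EY^{t+1}-\tilde x\|=\|M\mathbb E\rho-\Pi r(\tilde x)\|\le(1-\gamma)e_t+\delta\|\rho\|_*.$$
By symmetry of $M$, the variances satisfy
$$\sum_i\operatorname{Var}(Y_i^{t+1})\le\frac Ls\sum_j\frac{\sum_i|M_{ij}|u_i}{u_j}\,\mathbb E\rho_j^2\le\delta^2\|\rho\|_*^2.$$
Since $2\delta\le\gamma/2$, it follows that $e_{t+1}\le(1-\gamma/2)e_t+2\delta(1+R)$. Therefore
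$$e_K\le Re^{-\gamma K/2}+\frac{4\delta(1+R)}\gamma\le\beta,\qquad\beta=\frac{\varepsilon}{75\kappa^2}.$$

*Step 3: estimating the features.* The large coordinates of $\tilde x$ may depend on the scenario, so we need an envelope that does not. Define
$$y^0=v^0=0,\qquad y^{t+1}=x^0+Mr(y^t),\qquad v^{t+1}=\operatorname{abs}(x^0)+\operatorname{abs}(M)(a+v^t).$$
The calculation of Step 2, without the variance term, gives $\|y^K-\tilde x\|\le\beta$. The vector $v=v^K$ does not depend on $\phi$. By induction, $|y_i^K|\le v_i$ and $\|v\|\le(2L)^K$.

Let $\hat Y_i$ be $Y_i^K$ clipped to $[-v_i,v_i]$. Clipping does not increase the distance to $y_i^K$, so $\|\hat Y-\tilde x\|_*\le3\beta$.

Put $B=\|a\|^2+\|v\|^2$. Select $i$ with probability $\pi_i=(a_i^2+v_i^2)/B$, and let $G_f=g_{fi}(\hat Y_i)/\pi_i$. Condition (R3) and the Cauchy–Schwarz inequality give
$$|G_f|\le2\kappa B,\qquad|\mathbb EG_f-g_f(\tilde x)|\le3\beta\kappa(1+2R+3\beta)\le\varepsilon/2.$$
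Let $z$ be the average of $S=\lceil32\kappa^2B^2\varepsilon^{-2}\ln(52F\kappa^3/\varepsilon)\rceil$ independent copies of $(G_f)_{f\in[F]}$. By Hoeffding's inequality, $\tilde x\in X_\varepsilon(z)$ except with probability $\varepsilon/(26\kappa^3)$.

*Step 4: the tree.* If $X_\varepsilon(z)$ contains no point of norm at most $R$, replace $z$ by $g(x^0)$. This does not happen when $\tilde x\in X_\varepsilon(z)$, and by (1) it ensures that the loss is always at most $13\kappa^3$. Together with (3), the expected loss is at most $\varepsilon$.

All random indices are drawn from distributions that do not depend on $\phi$. Once they are fixed, $z$ is a function of at most $2Ss^K$ prespecified values $\psi_j$. It is therefore computed by a symmetric tree of depth at most $4Ss^K/\delta$, which is within the stated bound. Averaging over $\phi\sim\mu$ shows that some choice of the indices gives an $\varepsilon$-surrogate for $\mu$. ∎

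### 3.2 Interpretable Surrogates for General Constraint Matrices

The localization number entered Theorem 1 through one particular sampling method. In fact, no tree can avoid it.

**Theorem 2.** *Fix $\kappa\ge2$ and $F\ge1$. For a sequence of matrices $A_n$ and numbers $h_n\ge2$, the following are equivalent.*

*(a) For every $\varepsilon\in(0,1/2]$ there is a $C$ with $\operatorname{depth}(A_n,\varepsilon)\le h_n^C$ for all $n$.*

*(b) For every $\delta\in(0,1/2]$ there is a $C$ with $\Lambda_\delta(A_n)\le h_n^C$ for all $n$.*

*Proof.* Theorem 1 shows that (b) implies (a). Conversely, Theorem 5 in Appendix B gives $\Lambda_\delta(A)\le4(20/\delta)^3\operatorname{depth}(A,\varepsilon)^2$ for an $\varepsilon>0$ that depends only on $\delta$. ∎

The choices $h_n=2$ and $h_n=2+\log n$ characterize bounded and polylogarithmic depth. Among the examples of Section 2.2, budget allocation with fixed $r$ and sparse well-conditioned systems need only bounded depth. By Theorem 5, the dense example needs depth $\Omega(n^{1/4})$ at some fixed accuracy.

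### 3.3 Interpretable Surrogates for Network Flow Problems

Networks lie between these two cases.

**Theorem 3.** *(a) Every $\kappa$-regular problem with a flow matrix on $m$ edges has, for every distribution and every $\varepsilon\in(0,1/2]$, a symmetric $\varepsilon$-surrogate of depth at most $(2+\log m)^{\operatorname{poly}(\kappa/\varepsilon)}\log(2F)$.*

*(b) Fix $\kappa\ge2$ and $F\ge1$. There are $m_0$ and $\varepsilon_0>0$ such that the following holds for $m\ge m_0$ and $1/\log m\le\varepsilon\le\varepsilon_0$. Over all well-conditioned $\kappa$-regular problems with a flow matrix on at most $m$ edges, and all distributions, the largest depth required by an $\varepsilon$-surrogate is*
$$(\log m)^{\Theta(\log(1/\varepsilon))}.$$

*Proof.* Both upper bounds follow from Theorem 1 and (2). In case (b), we have $\delta=\Theta(\varepsilon)$ and $K=O(\log(1/\varepsilon))$.

For the lower bound we apply Theorem 6 in Appendix B. Let $k$ be the largest integer with $\varepsilon\le(2000^{-k}/48)^2$. Then $k=\Theta(\log(1/\varepsilon))$ and $k=O(\log\log m)$. Put $T=\lfloor(k^{-1}\log_8(m-1))^{1/6}\rfloor$. For large $m$ we have $T\ge18(\log m)^{1/7}$, so the required depth is at least $(\log m)^{k/7}$. ∎

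### 3.4 Interpretable Surrogates for Integer Routing Problems

Consider a connected undirected graph with $m$ edges, lengths $\ell_e>0$, and a nonzero integer supply vector that sums to zero. Let $\mathcal Y$ be the set of integer flows that meet the supplies and contain no directed cycle. Sending $y_e$ vehicles over edge $e$ costs
$$\ell_e\big(u_e(\phi_e)|y_e|+v_e(\phi_e)y_e^2\big),$$
where $u_e$ and $v_e$ are $\kappa$-Lipschitz, $0\le u_e\le\kappa$ and $1\le v_e\le\kappa$.

Let $Z=\min_{y\in\mathcal Y}\sum_e\ell_ey_e^2$ be the nominal optimum. We divide all costs by $Z$. Every solution then costs at least one, so the loss also bounds the relative error. The edges are partitioned into districts $E_1,\dots,E_F$, with features $g_f(y)=\sum_{e\in E_f}\ell_ey_e^2/Z$. Meta-solutions and surrogates are defined with $\mathcal Y$ in place of $X$.

For one vehicle this is a shortest path problem, and $g_f$ measures the distance driven in district $f$. We define the *width* $w=\max\{1,\sum_e\ell_e/Z\}$. It is bounded whenever a nominally optimal flow uses a constant share of the total length.

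**Theorem 4.** *For every such routing problem, every distribution and every $\varepsilon\in(0,1/2]$, there is a symmetric $\varepsilon$-surrogate of depth at most $(2+\log m)^{\operatorname{poly}(\kappa Fw/\varepsilon)}$.*

*Proof.* The features of a good fractional flow may be far from those of every integer flow. We prevent this by attaching small random prices to the features.

In both costs and features, replace $y_e^2$ by its piecewise linear interpolation at the integers. For $\lambda\in[0,1]^F$, let $V(\lambda)$ be the minimum of $c+\lambda^\top g$ over real flows. By total unimodularity it is attained by an integer flow $y_\lambda$. This flow has no directed cycle, because edge costs increase strictly with $|y_e|$. Comparison with a nominally optimal flow gives
$$\textstyle\sum_fg_f(y_\lambda)\le V(\lambda)\le3\kappa.$$

Substitute $x_e=y_e\sqrt{\ell_e/Z}$ and put $a_e^2=\ell_e/\sum_{e'}\ell_{e'}$. The interpolation lies between $\max\{|y|,y^2\}$ and $y^2+1/4$, and its slopes are at most $2|y|+1$ in absolute value. It follows that the relaxed problem with objective $c+\lambda^\top g$ is $4\kappa w$-regular and has a flow matrix.

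Let $\eta=\varepsilon/(12\kappa)$, $h=\varepsilon^2\eta/(60\kappa^3F)$ and $\lambda\in[\eta,2\eta]^F$. With $\mathbf e_f$ denoting a unit vector, put
$$d_f(\lambda)=\frac{V(\lambda+h\mathbf e_f)-V(\lambda)}h\in[0,3\kappa].$$
Suppose that a real flow $x$ has priced cost $V(\lambda)+\xi$. Evaluating it at the prices $\lambda\pm h\mathbf e_f$ gives
$$d_f(\lambda)-\xi/h\le g_f(x)\le d_f(\lambda-h\mathbf e_f)+\xi/h.$$
The same holds for $y_\lambda$ with $\xi=0$. Hence
$$|g_f(x)-g_f(y_\lambda)|\le\big(d_f(\lambda-h\mathbf e_f)-d_f(\lambda)\big)+\xi/h.\tag{4}$$
The bracket is nonnegative. Its average over $\lambda_f\in[\eta,2\eta]$ telescopes and is at most $3\kappa h/\eta$. We can therefore fix $\lambda$ so that the sum of the $F$ brackets has expectation at most $3\kappa Fh/\eta$ over the scenarios.

Apply Theorem 3(a) with accuracy $h^2$ to the priced relaxation, and use (4) for the best flow in the returned meta-solution. This gives
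$$\mathbb E\|z-g(y_\lambda)\|_\infty\le h^2+h+3\kappa Fh/\eta\le\varepsilon^2/(12\kappa^2).$$
Thus $y_\lambda$ belongs to the meta-solution with label $z$ and tolerance $\varepsilon$, except with probability $\varepsilon/(12\kappa^2)$. Its loss is at most $\lambda^\top g(y_0)\le6\kappa\eta=\varepsilon/2$.

Finally, if a label admits no $y\in\mathcal Y$ with $\sum_fg_f(y)\le3\kappa$, replace it by the features of a nominally optimal flow. The loss is then always at most $6\kappa^2$, so the exceptional event contributes at most $\varepsilon/2$. ∎

## 4 Discussion and Managerial Insights

Within our problem class, the existence of shallow surrogates for all data is a property of the model. It can be examined before any scenario has been collected. The random tree in the proof of Theorem 1 also needs no training data. Since this tree is symmetric and our lower bounds hold for all trees, restricting to symmetric trees does not change the classification in Theorem 2.

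Meta-solutions are essential for these guarantees. Appendix A shows that a tree with concrete solutions can need linear depth on a grid, where Theorem 3 gives polylogarithmic depth. A planner can thus set near-optimal district targets from a vanishing share of the information that a full plan requires.

The results have limits. The constants are large, so the bounds describe growth rates and do not certify a tree of depth two. The number of leaves can be exponential in the depth. Hard capacities, one-way edges and ordered sequences of districts are not covered. For a single vehicle, Theorem 4 is informative only on narrow networks, and Appendix A shows that some dependence on the width is unavoidable.

## 5 Conclusion

We characterized, up to powers and a change of accuracy, the depth that feature-based surrogates need for separable convex problems with quadratic growth and linear equality constraints. For well-conditioned flow problems, we determined the worst-case exponent up to a constant factor.

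Two questions remain open. For costs that are not well-conditioned, our exponent is polynomial in $1/\varepsilon$, while the lower bound is logarithmic. It would also be valuable to find the counterpart of the localization number for inequality constraints.

## A The Necessity of Meta-Solutions and of the Width Parameter

For any matrix $A$ and any $a>0$ with $\|a\|=1$, consider the problem
$$b=0,\qquad c_i(\phi_i,t)=t^2/2-a_i\phi_it,\qquad g(x)=\|x\|^2.\tag{5}$$
It is 2-regular and well-conditioned. With $D=\operatorname{diag}(a)$, its optimum is $x^*=\Pi D\phi$. We have $\|x^*\|\le1$, and a feasible $x$ has loss $\|x-x^*\|^2/2$.

Take $a_i=n^{-1/2}$ and let $\phi$ be uniform on $\{-1,1\}^n$. Consider a tree of depth $Q$ with a concrete solution in each leaf. Given the leaf, the unqueried coordinates are independent uniform signs. Each of them contributes $\Pi_{ii}/n\le1/n$ to the total variance of $x^*$. The expected loss is therefore at least
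$$\frac{\dim\ker A-Q}{2n}.$$
On square grids with $m$ edges, this is $1/4-o(1)$ whenever $Q=o(m)$.

For the width parameter, let $w$ be even and connect two terminals by $w$ disjoint routes of two unit edges each. Send one vehicle, with $u_e=0$ and $v_e=(3+\phi_e)/2$. One uniformly random route has features $-1$, and all other features equal $1$. Divide the routes equally between two districts.

A meta-solution with tolerance $1/4$ allows only one district, and the wrong district causes loss one. The branch of the tree on which every inspected feature equals $1$ inspects at most $Q$ routes. Hence the expected loss is at least $1/2-Q/w$, and a $1/4$-surrogate has depth at least $w/4$.

## B Hardness Results

The following bounds hold for arbitrary trees and rely on no complexity assumptions. The first applies to every matrix.

**Theorem 5.** *Let $A$ be any matrix, $0<\delta\le1/2$, $\Delta=(\delta/20)^3$ and $\varepsilon=(\Delta/24)^2$. There are a problem of the form (5) and a distribution for which every $\varepsilon$-surrogate has depth at least $\frac12\sqrt{\Delta\Lambda_\delta(A)}$.*

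*Proof.* Assume that $\Lambda=\Lambda_\delta(A)>0$. We turn a dual certificate for $\Lambda$ into two distributions that a surrogate must distinguish.

*The certificate.* Among symmetric matrices, $\Pi$ lies outside the compact convex set
$$\{M:\|\operatorname{abs}(M)\|\le\Lambda/2\}+\{N:\|N\|\le\delta\}.$$
Separation gives a symmetric $W$ of trace norm one with
$$1\ge\langle W,\Pi\rangle>\delta+\max\{\langle W,M\rangle:\|\operatorname{abs}(M)\|\le\Lambda/2\}.$$
In particular, $\langle W,\Pi\rangle>\delta$. Choosing $M$ with the signs of $W$ also shows that
$$\langle\operatorname{abs}(W),N\rangle\le(2/\Lambda)\lambda_{\max}(N)$$
for every symmetric $N$ with nonnegative entries. Now $\lambda_{\max}(N)$ is the maximum of $\langle P,N\rangle$ over $P\succeq0$ of trace one. By the minimax theorem, one such $P$ works for all $N$. Hence
$$|W_{ij}|\le(2/\Lambda)P_{ij}\le(2/\Lambda)\sqrt{P_{ii}P_{jj}}.$$

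*The distributions.* Split $W=W^+-W^-$ into positive semidefinite parts whose traces sum to one. Define
$$a_i^2=\tfrac13\big(P_{ii}+W^+_{ii}+W^-_{ii}+1/n\big),\qquad C^\pm=I+\tfrac13D^{-1}W^\pm D^{-1}.$$
Then $\|a\|=1$, $C^\pm\succeq I$, $C_{ii}^\pm\le2$ and $|C^+_{ij}-C^-_{ij}|\le2/\Lambda$.

Let $Y$ be a centered Gaussian vector with covariance $C^+$ or $C^-$. The two values of $\mathbb E\|\Pi DY\|^2$ differ by $\langle W,\Pi\rangle/3>\delta/3$. Put $T=36/\delta$, and obtain $\phi$ by clipping each coordinate of $Y/T$ to $[-1,1]$.

Since $|Y_i-T\phi_i|\le Y_i^2/(4T)$ and $\mathbb EY_i^4\le12$, we have $\mathbb E\|D(Y-T\phi)\|^2\le T^{-2}$. Replacing $Y$ by $T\phi$ therefore changes each of the two expectations by at most $2\sqrt2/T\le\delta/12$. It follows that
$$\mathbb E_+\|x^*\|^2-\mathbb E_-\|x^*\|^2\ge\delta/(6T^2)\ge\Delta.$$

*A surrogate distinguishes them.* Take an $\varepsilon$-surrogate of depth $Q$ for the equal mixture of the two distributions. The best $x$ in its meta-solution satisfies $\mathbb E\|x-x^*\|^2\le2\varepsilon$. Thus
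$$\mathbb E\big|z-\|x^*\|^2\big|\le3\varepsilon+2\sqrt{2\varepsilon}\le6\sqrt\varepsilon=\Delta/4.$$
This remains true if $z$ is clipped to $[0,1]$. The two expectations of the clipped label then differ by at least $\Delta/2$. So the two distributions of the leaf have total variation distance at least $\Delta/2$.

*A shallow tree does not.* Strengthen the tree so that it reads the exact values of exactly $q=\min\{Q,n\}$ distinct coordinates of $Y$. Put $\zeta=2q/\Lambda$. For any index set $S$ of size $q$, the principal submatrices satisfy $\|C_S^+-C_S^-\|\le\zeta$, and hence $C_S^\pm\preceq(1+\zeta)C_S^\mp$.

Each index is determined by the values read before it. The likelihood ratio of a transcript $(S,y)$ is therefore the ratio of the two Gaussian densities on $S$. Its logarithm is at most
$$\tfrac\zeta2\big(y^\top(C_S^+)^{-1}y+q\big).$$
Under the $+$ distribution, the quadratic form is the sum of the squares of the $q$ successive standardized prediction errors. Each of these is conditionally standard normal, so the form has mean $q$.

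Total variation distance is at most the expected positive part of the log-likelihood ratio. Hence $\Delta/2\le\zeta q\le2Q^2/\Lambda$, which proves the claim. ∎

The second result shows that, on networks, the exponent must grow as the accuracy improves.

**Theorem 6.** *Let $k\ge1$ and $T\ge2$ be integers. There are a well-conditioned 2-regular problem with one solution feature and a flow matrix on at most $8^{kT^6}+1$ edges, and a distribution, such that every $\varepsilon$-surrogate with $\varepsilon\le(2000^{-k}/48)^2$ has depth at least $\frac12(T/9)^k$.*

*Proof.* We hide one bit in a series–parallel network and then nest the construction $k$ times. Each level weakens the effect of the bit by a constant factor, but makes it harder to read by a factor $T/9$. Put $h=T^3$ and $H=h^2$.

*Compositions.* We describe a two-terminal network by the cost $C(y)$ of sending $y$ units through it, and by its marginal cost $V=C'$. Given positive shares $\lambda_j$ that sum to one, we use two operations.

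- A series composition has $C=\sum_j\lambda_jC_j$, so $V=\sum_j\lambda_jV_j$.
- A parallel composition has $C(y)=\min\{\sum_j\lambda_jC_j(y_j):\sum_j\lambda_jy_j=y\}$, so $V^{-1}=\sum_j\lambda_jV_j^{-1}$.

Both preserve the property that the slopes of $V$ lie in $[1,2]$. Every single edge below has this property, as well as $C_e(0)=0$ and $|V_e(0)|\le1$.

To express such a network in our framework, let $p_e$ be the product of all shares applied to edge $e$, and let $\omega_e$ be the product of its parallel shares. The quantities $\omega_ey_e$ obey ordinary flow conservation, and the total cost is $\sum_ep_eC_e(y_e)$. With $a_e=\sqrt{p_e}$ and $x_e=a_ey_e$, we obtain a flow matrix and $\|a\|=1$. The edge costs have curvature in $[1,2]$ and slope at most $a_e$ in absolute value at zero. Conditions (R1) and (R2) hold with $\kappa=2$ for all edges used below.

*Cells.* A *cell of order $j$* is a fixed network with two distributions on its instance features, called type $+$ and type $-$. Its marginal cost will depend only on the type, and will satisfy
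$$V(0)=o_j\pm\Gamma_j,\qquad|o_j|\le1,\qquad2000^{-j}\le\Gamma_j\le1.\tag{6}$$
A cell of order zero is one edge with $V(y)=\phi_e+y$, where $\phi_e=\pm1$ is the type.

Given cells of order $j$, a *link* is a series composition of $4H$ such cells and one fixed edge. The cells have equal shares that sum to $1/3$. The fixed edge has share $2/3$ and marginal cost $\min\{y,2y\}-o_j/2$. Suppose that a fraction $(1+\sigma)/2$ of the cells has type $+$. Then the marginal cost $V_\sigma$ of the link satisfies $V_\sigma(0)=\Gamma_j\sigma/3$. Its slopes lie in $[1,4/3]$ for $y>0$ and in $[5/3,2]$ for $y<0$.

A cell of order $j+1$ composes $4^H$ links along a complete binary tree of depth $2H$. The levels alternate between series and parallel, starting with series, and all shares are $1/2$. For type $+$ the series nodes are *active*, and for type $-$ the parallel nodes are active. Each active node independently gives the sign $+1$ to a uniformly random child and $-1$ to the other child.

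A link whose $H$ signs sum to $S$ receives
$$\sigma=\tfrac12\max\{-1,\min\{1,S/h\}\}.$$
Its number of cells of type $+$ is then $2H(1+\sigma)$, an integer between $H$ and $3H$. Their positions are chosen uniformly and independently in each link. Each cell then draws its features independently according to its type. One such step multiplies the number of edges by at most $5H4^H\le8^H$.

*The effect of the type.* The marginal cost at a node depends only on the type, the level and the sum of the signs received so far. The two children of an inactive node have the same marginal cost, so this node has no effect. Let $S$ now be a sum of $H$ independent uniform signs, and let $\sigma$ be as above.

For type $+$ we obtain $V=\mathbb EV_\sigma$, and hence $V(0)=0$.

For type $-$ we obtain $V^{-1}=\mathbb EV_\sigma^{-1}$. The slope bounds give $V_\sigma^{-1}(0)\ge\Gamma_j|\sigma|/4$ for $\sigma<0$, and $V_\sigma^{-1}(0)\ge-\Gamma_j\sigma/5$ for $\sigma>0$. Also, $|V_\sigma^{-1}(0)|\le\Gamma_j/6$. By symmetry of $\sigma$,
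$$\Gamma_j\mathbb E|\sigma|/40\le V^{-1}(0)\le\Gamma_j/6.$$
The Paley–Zygmund inequality gives $\Pr(S^2\ge H/4)\ge3/16$, so $\mathbb E|\sigma|\ge3/64$. Thus $-\Gamma_j/3\le V(0)\le-\Gamma_j/1000$. Setting $\Gamma_{j+1}=-V(0)/2$ and $o_{j+1}=-\Gamma_{j+1}$ proves (6).

*A surrogate reveals the type.* Take a cell of order $k$ with uniformly random type. Compose it in series with a fixed edge $e_0$ of marginal cost $y-o_k$, using shares $1/2$. Identify the two terminals and put $b=0$. The solution feature is $g(x)=x_{e_0}/\sqrt2=y_{e_0}/2$, which satisfies (R3).

The optimal circulation solves $V(y)+y-o_k=0$. Therefore $|g(x^*)|\ge\Gamma_k/6$, and the sign of $g(x^*)$ is opposite to the type. A feasible $x$ has loss at least $\|x-x^*\|^2/2$. Every $\varepsilon$-surrogate thus satisfies
$$\mathbb E|z-g(x^*)|\le\varepsilon+\sqrt\varepsilon\le\Gamma_k/24.$$
By Markov's inequality, the sign of $z$ determines the type with probability at least $3/4$.

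*A few subcells reveal little.* Consider one cell of positive order, and fix $q\le T$ of its immediate subcells. We claim that the probabilities of any given pattern of their types, under the two types of the cell, differ by a factor of at most $e^{4/T}$.

Call a series node together with its two children a *round*. Consider the paths from the root to the links that contain the $q$ subcells. These paths separate in fewer than $q$ rounds. In every other round that they visit, all paths through the round receive one common uniform sign, under either type. Different rounds are independent, so we can couple the two types by making these signs equal.

In each relevant link, the sums $S$ then differ by at most $2q$, and the numbers of cells of type $+$ differ by at most $2qh$. Given the signs, the probability of the pattern is a product of $q$ fractions from sampling without replacement. The denominators agree for the two types. The numerators are at least $H-q\ge H/2$ and differ by at most $2qh$. The ratio is therefore at most $(1+4q/h)^q\le e^{4/T}$. Averaging over the coupling proves the claim.

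Consequently, given the types of fewer than $T$ subcells, the two conditional probabilities $p_+$ and $p_-$ that a further subcell has type $+$ satisfy
$$|p_+-p_-|\le1-e^{-8/T}\le8/T.\tag{7}$$

*Nesting.* We generate types only when they are requested, following Gavinsky et al. (2018). When a cell is asked for the type of a new subcell, it draws a uniform $U\in[0,1]$. It answers $+$ exactly if $U<p_s$, where $s$ is its own type and $p_s$ is conditioned on its earlier answers.

During the first $T-1$ requests, the cell asks its parent for $s$ only if $U$ lies between $p_+$ and $p_-$. At the $T$-th request it asks for $s$ in any case. This procedure gives correctly distributed answers to any adaptive sequence of requests. Introducing it successively for orders $1,\dots,k$ therefore preserves the joint distribution of the top type and the leaf reached by the tree.

Let $N_j$ be the number of cells of order $j$ whose type is requested. A tree of depth $Q$ has $N_0\le Q$. At most $N_j/T$ cells of order $j+1$ receive $T$ requests. Together with (7), this gives
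$$\mathbb EN_{j+1}\le(9/T)\,\mathbb EN_j.$$
The top type is thus requested with probability at most $Q(9/T)^k$. Until that happens, the process is independent of this type. The probability of guessing it is therefore at most $\frac12+\frac12Q(9/T)^k$. Since a surrogate achieves $3/4$, we conclude that $Q\ge\frac12(T/9)^k$. ∎

## References

Aaronson, S. and Ambainis, A. (2018). Forrelation: A problem that optimally separates quantum from classical computing. *SIAM Journal on Computing* 47.

Andoni, A., Krauthgamer, R. and Pogrow, Y. (2019). On solving linear systems in sublinear time. *ITCS*.

Bertsimas, D. and Stellato, B. (2021). The voice of optimization. *Machine Learning* 110.

Bressan, M., Cesa-Bianchi, N., Esposito, E., Mansour, Y., Moran, S. and Thiessen, M. (2024). A theory of interpretable approximations. arXiv:2406.10529.

Gavinsky, D., Lee, T., Santha, M. and Sanyal, S. (2018). A composition theorem for randomized query complexity via max conflict complexity. arXiv:1811.10752.

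Goerigk, M. and Hartisch, M. (2023). A framework for inherently interpretable optimization models. *European Journal of Operational Research* 310.

Goerigk, M., Hartisch, M. and Merten, S. (2024). Towards robust interpretable surrogates for optimization. arXiv:2412.01264.

Goerigk, M., Hartisch, M. and Merten, S. (2026). Sparse linear surrogates for interpretable budget allocation. arXiv:2608.01858.

Goerigk, M., Hartisch, M., Merten, S. and Sharma, K. (2024). Feature-based interpretable surrogates for optimization. arXiv:2409.01869. Cited as Goerigk et al. (2024).

Gurel-Gurevich, O., Nachmias, A. and Sachdeva, S. (2026). A tight bound on localization of electrical flows. Preprint.

Karntikoon, K., Shen, Y., Gollapudi, S., Kollias, K., Schild, A. and Sinop, A. (2024). First passage percolation with queried hints. arXiv:2403.10640.

Kearns, M., Mansour, Y. and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

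Parnas, M. and Ron, D. (2007). Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoretical Computer Science* 381.

Peng, P., Lopatta, D., Yoshida, Y. and Goranci, G. (2021). Local algorithms for estimating effective resistance. arXiv:2106.03476.

Rebeschini, P. and Tatikonda, S. (2015). Locality in network optimization. arXiv:1509.06246.

Schild, A., Rao, S. and Srivastava, N. (2018). Localization of electrical flows. *SODA*. arXiv:1708.01632.

Stahlke, D. (2014). Quantum interference as a resource for quantum speedup. *Physical Review A* 90. arXiv:1305.2186.
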